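\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\lav}{\lambda_{\mathrm{av}}}
\newcommand{\VT}{V^{\mathrm{T}}}
\newcommand{\VN}{V^{\mathrm{NT}}}

\begin{document}

\title{The price of a climate tipping point for a NatCat insurer:\\ a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider an insurer with premium rate $p$ for whom an observable climate tipping point adds an independent stream of shot-noise Cox claims with long-run expected cost $\eps$ per unit of time. We ask which premium surcharge, depending only on $p$ and $\eps$, protects the shareholders in all such models, when dividends may be adapted to the actual model. For dividend strategies whose rate does not exceed the premium rate, the threshold for preserving the expected cumulative dividends at every date is exactly $\pi_0=\eps+\sqrt{2p\eps}$. The proof constructs a dividend rate that dominates a submartingale, and shows that Pareto claims with index close to one are least favourable. For the optimal expected discounted dividends over all strategies, the threshold lies between $\pi_0-\eps/3$ and $\pi_0+\eps$, and it is asymptotic to $\pi_0$ both for small and for large $\eps/p$. Consequently, the expected value principle with any positive loading protects shareholders against all sufficiently large tipping points of this type, but not against all small ones.
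\end{abstract}

\section{Introduction}

Climate scientists warn that global warming may cross thresholds beyond which conditions change irreversibly, see e.g.\ Lenton et al.\ \cite{Lenton}. For an insurer of natural catastrophes (NatCat), such a tipping point means additional claims, and one may ask by how much premiums must rise for the business to remain as attractive to its owners as before. A classical measure of this attractiveness is de Finetti's \cite{deF} expected value of discounted dividends until ruin.

Albrecher, Azcue and Muler \cite{AAM24} solved the dividend problem for shot-noise Cox claim arrivals, and in \cite{AAM25} they added a tipping point at which the premium is recalculated by the expected value principle. In all their numerical examples the shareholders gain from the tipping point, and they ask whether this persists in more general settings. Their examples specify the new risk completely. In practice there are no data from beyond a tipping point, and a premium rule agreed in advance may have little more to go on than the expected additional loss.

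In this paper we therefore treat the premium as the unknown. Suppose that the premium rate is $p$ and that the tipping point adds an independent stream of claims with long-run expected cost $\eps$ per unit of time. \emph{What is the smallest surcharge that leaves the shareholders no worse off, whatever the existing portfolio, the tipping time and the distribution of the new risk?} As in \cite{AAM25}, the company observes the tipping point and the claim intensities, and it knows the model when paying dividends. Only the surcharge has to be distribution-free. The answer is governed by
\begin{equation}\label{pi0}
\pi_0=\eps+\sqrt{2p\eps}.
\end{equation}
Take any strategy for the original portfolio that, apart from an initial lump sum, pays dividends at a rate of at most $p$. With a surcharge above $\pi_0$, the company can pay at least the same expected cumulative dividends at every date despite the tipping point. With a surcharge below $\pi_0$ this can be impossible (Theorem \ref{T1}). For the criterion of \cite{AAM25}, the optimal discounted value over all strategies, the threshold lies in $[\pi_0-\eps/3,\pi_0+\eps]$, and its ratio to $\pi_0$ tends to one both as $\eps/p\to0$ and as $\eps/p\to\infty$ (Theorem \ref{T2}). We do not determine this second threshold exactly. To give an idea of the magnitudes, additional expected claims of $1\%$ of the premium income call for a surcharge between $14.8\%$ and $16.2\%$. The square root appears because a new risk endangers all future income of the old business, and the capital held against it has a cost as well.

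On the conceptual level, the closest earlier work is that of Gerber and Shiu \cite{GS}, who give a sufficient condition for the merger of two companies with Brownian surplus to increase the dividend value. See also \cite{AAM17,AM21} for collaboration and mergers in compound Poisson models. These papers compare fully specified models. We are not aware of an earlier result that identifies a premium guaranteeing such a comparison for all distributions.

Our main construction combines three ideas from other areas. Handling a constraint in expectation through a martingale state variable is familiar from stochastic target problems \cite{BET}. The capital requirement is found from a monotone recursion in the manner of Loynes \cite{Loynes}. In this recursion the drift depends on the quantile level, as it does in particle approximations of the Burgers equation \cite{BT}. Together they give a balance relation in which the new risk appears only through its mean.

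The paper is structured as follows. Section \ref{S2} formulates an auxiliary problem that involves the new risk alone, and Section \ref{S3} gives conditions under which it can be solved. Section \ref{S4} presents two unfavourable claim size distributions. In Section \ref{S5} these results are applied to the model with a tipping point. Section \ref{S6} contains numerical illustrations and Section \ref{S7} concludes. The proofs are collected in the Appendix.

\section{An auxiliary reserving problem}\label{S2}

By a \emph{peril} we mean an aggregate claims process $A_t=\sum_{j=1}^{N_t}U_j$, where $N$ is a Cox process with shot-noise intensity
\[
\lambda_t=\ul+e^{-dt}(\lambda_0-\ul)+\sum_{T_k\le t}Y_k\,e^{-d(t-T_k)},
\]
see \cite{DJ,AAM24}. Here $\lambda_0\ge\ul\ge0$, $d>0$, and the catastrophe times $T_k$ form a Poisson process with rate $\beta\ge0$. The shots $Y_k$ and the claim sizes $U_j$ are independent sequences of positive i.i.d.\ random variables with finite means. With $\mu=\E(U)$ and $\lav=\ul+\beta\,\E(Y)/d$, the \emph{cost rate} of the peril is $\mu\lav$. We write $\E_\lambda$ when $\lambda_0=\lambda$.

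Fix $p>0$ and a peril $A$ with cost rate $\eps>0$ that starts at its baseline, $\lambda_0=\ul$. It will be the risk added by the tipping point. We book its claims and the surcharge $\pi$ in a separate account, which starts empty and pays its own dividends.

\begin{definition}
An \emph{account} for the surcharge $\pi$ is a pair $(K,\theta)$, where $K$ is a continuous non-decreasing adapted process with $K_0=0$ and $\theta\in(0,\infty]$ is a stopping time, both for the usual filtration of $(A_t,\lambda_t)$, such that
\[
Z_t:=\pi t-A_t-K_t\ge0\qquad\text{for }t<\theta .
\]
On $\{\theta<\infty\}$ its \emph{deficit} is $\Delta=\max(-Z_\theta,0)$.
\end{definition}

At time $\theta$ the whole company will be wound up, so that the old premium income $p$ is lost from then on. The auxiliary problem is to find an account whose dividends make up for this loss at every date:
\begin{equation}\label{C1}
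\E(K_{t\wedge\theta})\ge p\,\E\big((t-\theta)^+\big)\qquad\text{for all }t\ge0.
\end{equation}
The deficit may also consume capital of the old business. This leads to the stronger requirement
\begin{equation}\label{C2}
\E(K_{t\wedge\theta})\ge p\,\E\big((t-\theta)^+\big)+\E(\Delta;\theta\le t)\qquad\text{for all }t\ge0.
\end{equation}

\section{Dividend rates for the auxiliary problem}\label{S3}

Let $\pi>\pi_0$ and put
\[
D=p+\pi-\eps,\qquad k(g)=\pi-(g-p)^+\quad(0\le g\le D).
\]
Think of $g$ as a total rate promised to the shareholders. The old premium provides $p$, the account pays $(g-p)^+$, and $k(g)\in[\eps,\pi]$ is retained. We look for a promise $g=\Gamma(z,\lambda)$, depending on the balance and the intensity, that starts above $p$, vanishes when the account fails, and does not decrease on average.

A formal calculation, which is not used in the proofs, shows where \eqref{pi0} comes from. For constant intensity $\lambda$, the promise is a martingale if $k(\Gamma)\Gamma'=\lambda\big(\Gamma-\E\,\Gamma(\cdot-U)\big)$. Integration over $[0,\infty)$ gives $\int_{\Gamma(0)}^{\Gamma(\infty)}k(g)\,dg=\eps\,\Gamma(\infty)$, whatever the law of $U$. With $\Gamma(\infty)=D$ we get $\Gamma(0)>p$ precisely when
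\[
\int_p^Dk(g)\,dg-\eps D=\tfrac12(\pi-\eps)^2-p\eps
\]
is positive.

Since $\pi>\pi_0$, this last identity allows us to fix $r\in(p,D)$ with
\begin{equation}\label{r}
\int_r^Dk(g)\,dg>\eps D.
\end{equation}
The next proposition is the rigorous counterpart of the calculation, for the shot-noise model and with the promise revised every $h$ units of time.

\begin{proposition}\label{PGamma}
For every $h>0$ there is a Borel function $\Gamma:\mathbb R\times[\ul,\infty)\to[0,D]$ such that $\Gamma(z,\lambda)=0$ for $z<0$, $\Gamma(0,\ul)\ge r$, and for all $(z,\lambda)$,
\begin{equation}\label{sub}
\E_\lambda\,\Gamma\big(z+h\,k(\Gamma(z,\lambda))-A_h,\lambda_h\big)\ge\Gamma(z,\lambda).
\end{equation}
\end{proposition}

Let $M_U\in(0,\infty]$ be the supremum of the mean excess $\E(U-z\mid U>z)$ over all $z\ge0$ with $\PP(U>z)>0$. For exponential claims, $M_U=\mu$.

\begin{proposition}\label{PAcc}
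If $\pi>\pi_0$, there is an account that satisfies \eqref{C1} and $\E(\Delta;\theta<\infty)\le M_U$. If $\pi>\pi_0+\eps$, there is an account that satisfies \eqref{C2}.
\end{proposition}

When $\eps$ is large compared with $p$, the deficit can be covered more cheaply.

\begin{proposition}\label{PLarge}
There is an account that satisfies \eqref{C2} whenever, for some $\gamma>0$,
\begin{equation}\label{large}
\pi\ge(1+\gamma)^2\eps+p\,(1+1/\gamma)\,e^{1/\gamma}.
\end{equation}
\end{proposition}

\section{Unfavourable claim size distributions}\label{S4}

For a surplus process $X$, a dividend strategy $L$ is \emph{admissible} if it is adapted, non-decreasing and c\`adl\`ag with $L_{0^-}=0$, satisfies $L_t\le X_t$ before the ruin time $\tau^L=\inf\{t:X_t<L_{t^-}\}$, and pays nothing at or after $\tau^L$. Note that $L$ remains admissible for any larger surplus process.

In this section $X_t=z+ct-C_t$ is a Cram\'er--Lundberg process, and strategies may use additional randomness that is independent of the compound Poisson process $C$. The first result shows that the constant in \eqref{pi0} cannot be lowered.

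\begin{proposition}\label{PPareto}
Let $\eps_1<\pi<\eps_1+\sqrt{2p\eps_1}$, $c=p+\pi$ and $z=1$. For $\alpha\in(0,1)$, let $C$ have intensity $\alpha\eps_1$ and Pareto claims with $\PP(U>u)=(1+u)^{-1-\alpha}$, so that its cost rate is $\eps_1$. There exist $\alpha$ and $T<\infty$ such that no admissible strategy satisfies $\E(L_t)\ge pt-1$ for all $t\le T$.
\end{proposition}

For a fixed discount rate we use a distribution for which, over a whole interval, the protection given by one more unit of capital exactly offsets its cost. Indifference constructions of this kind are known from robust pricing, cf.\ \cite{Car}.

\begin{proposition}\label{PEq}
Let $0<q<c$, and let the claims of $C$ that exceed $u$ arrive at rate $(ce^{-u}-q)^+$, $u\ge0$. Then $C$ has cost rate $c-q-q\log(c/q)$, and every admissible strategy satisfies $\E\int_{0^-}^\infty e^{-qt}dL_t\le z+1$.
\end{proposition}

\section{Pricing a tipping point in the shot-noise risk model}\label{S5}

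Without a tipping point, the surplus of the company is $X_t=x+pt-S_t$, where $x\ge0$ and $S$ is a peril with arbitrary parameters and initial intensity. The tipping time $\omega$ has an arbitrary distribution. The filtration $(\mathcal G_t)$ carries $S$, its intensity, the indicator $I_{\{\omega\le t\}}$ and any warning signals, such as the Erlang phases in \cite{AAM25}. With the tipping point, the surplus is
\[
\widetilde X_t=X_t+\pi\,(t-\omega)^+-A_{(t-\omega)^+},
\]
where $\pi\ge0$ and $A$ is a peril with cost rate $\eps$ that starts at its baseline and is independent of $\mathcal G_\infty$. Strategies for $\widetilde X$ may also use the history of $A$ and of its intensity. For given $p$ and $\eps$, we call any choice of the remaining ingredients of the claims model, including $x$ and $\omega$, a \emph{scenario}. For $q>0$, let $\VN$ and $\VT$ be the suprema of $\E\int_{0^-}^\infty e^{-qt}dL_t$ over the admissible strategies for $X$ and $\widetilde X$, respectively.

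A scenario is \emph{standard} if $\omega$ is finite and independent of $S$, and $A$ has baseline zero and the same decay rate and claim size distribution as $S$. By superposition, this is a model of the type studied in \cite{AAM25}, in which only the catastrophe rate and the shot distribution change at $\omega$. Examples 1 and 2 there are standard. Knowing which peril caused an event does not affect $\VT$ in this case, since such labels can be generated by independent randomization.

\begin{definition}
An admissible strategy $L$ for $X$ can be \emph{matched} if there is an admissible strategy $\widetilde L$ for $\widetilde X$ with $\E(\widetilde L_t)\ge\E(L_t)$ for all $t\ge0$. It is \emph{premium-funded} if $L_t-L_s\le p(t-s)$ for all $0\le s\le t$.
\end{definition}

Constant barrier strategies and threshold strategies with rate at most $p$ are premium-funded. Since
\begin{equation}\label{parts}
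\E\int_{0^-}^\infty e^{-qt}dL_t=\int_0^\infty qe^{-qt}\,\E(L_t)\,dt,
\end{equation}
a matching strategy is at least as good for all discount rates at once. The following lemma links the tipping point to the auxiliary problem.

\begin{lemma}\label{LTransfer}
If some account satisfies \eqref{C2}, every admissible strategy can be matched. If some account satisfies \eqref{C1}, every premium-funded strategy can be matched, and for every admissible $L$ there is an admissible $\widetilde L$ with $\E(\widetilde L_t)\ge\E(L_t)-\E(\Delta;\theta<\infty)$ for all $t$.
\end{lemma}

We can now state the main results.

\begin{theorem}\label{T1}
Let $p,\eps>0$ and $\pi_0=\eps+\sqrt{2p\eps}$.

(a) If $\pi>\pi_0$, then in every scenario every premium-funded strategy can be matched. Moreover, $\VT\ge\VN-M_U$ for all $q$, where $M_U$ refers to the claims of the new peril.

(b) If $\pi<\pi_0$, there is a standard scenario with Pareto claims in which some premium-funded strategy cannot be matched.
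\end{theorem}

For exponential claims, a surcharge above $\pi_0$ thus limits the loss in value to the mean size of a single claim, however many claims a catastrophe produces. To exclude any loss, define
\[
\pi^*=\pi^*(p,\eps)=\inf\{\pi\ge0:\ \VT\ge\VN\text{ in every scenario and for every }q>0\}.
\]

\begin{theorem}\label{T2}
(a) If $\pi>\pi_0+\eps$, or if \eqref{large} holds for some $\gamma>0$, then in every scenario every admissible strategy can be matched.

(b) If $\pi-p\log(1+\pi/p)<\eps$, there are a standard scenario with bounded claims and a discount rate for which $\VT<\VN$.

(c) We have $\pi_0-\eps/3\le\pi^*\le\pi_0+\eps$. Furthermore, $\pi^*/\pi_0\to1$ both as $\eps/p\to0$ and as $\eps/p\to\infty$.
\end{theorem}

In part (b) of both theorems, the proofs allow us to prescribe the cost rate $\eps_0>0$ of $S$ and the law of the finite tipping time, for instance any Erlang law. In part (a), they use only that $S$ is non-decreasing and independent of the new peril. The old portfolio may therefore consist of several perils, or have passed earlier tipping points.

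\begin{corollary}\label{Cor}
Let premiums follow the expected value principle with loading $\eta>0$, that is, $p=(1+\eta)\eps_0$ and $\pi=(1+\eta)\eps$, where $\eps_0$ is the cost rate of $S$. Put $y=\eps/\eps_0$.

(a) If $y>2(1+\eta)/\eta^2$, premium-funded strategies can be matched in every scenario. If $y<2(1+\eta)/\eta^2$, this fails in some standard scenario.

(b) There is a constant $y_0(\eta)<\infty$ such that $\VT\ge\VN$ in every scenario and for every $q$ if $y\ge y_0(\eta)$. If $(1+\eta)\log(1+y)>\eta y$, which holds for all small $y>0$, then $\VT<\VN$ for some standard scenario and some $q$.
\end{corollary}

In the counterexamples, the old claims are dominated by very rare and very large catastrophes. A square root also appears for an ordinary, well diversified portfolio. Let $x>0$ and $\omega=0$, and let $S$ be compound Poisson with cost rate $\eps_0<p$ and claims of size $u\le1$. Let $A$ be the process of Proposition \ref{PEq} with $c=p-\eps_0+\pi$ and $q<p-\eps_0$. The old claims contribute at most $-\eps_0$ to the generator in the proof of that proposition, so $\VT\le x+1$. On the other hand, the law of large numbers gives $\liminf_{u\to0}\VN\ge x+(p-\eps_0)/q>x+1$. So the lower bound persists for such portfolios, with the expected profit $p-\eps_0$ in place of $p$.

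\section{Numerical illustrations}\label{S6}

The table shows the surcharges as percentages of $p$. The lower bound for $\pi^*$ is the root of $\pi-p\log(1+\pi/p)=\eps$, and the upper bound is $\pi_0+\eps$.

\begin{center}
\begin{tabular}{c|c|ccc}
$\eps/p$ & expected value principle, $\eta=0.2$ & lower bound & $\pi_0$ & upper bound\\ \hline
$0.1\%$ & $0.12$ & $4.54$ & $4.57$ & $4.67$\\
$1\%$ & $1.20$ & $14.82$ & $15.14$ & $16.14$\\
$10\%$ & $12.00$ & $51.62$ & $54.72$ & $64.72$
\end{tabular}
\end{center}

In Example 1 of \cite{AAM25}, $p=101/700$ and $\eps=1/21$. The surcharge applied there is $0.057$, whereas $0.148<\pi^*<0.213$. In Example 2, $p=749/30$ and $\eps=2/3$. The surcharge is $0.71$, whereas $6.21<\pi^*<7.11$. The gains observed in these examples therefore depend on the chosen distributions and parameters. In each case there is a model with the same premiums, the same cost rates and the same Erlang tipping time in which, at a suitable discount rate, the shareholders lose.

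\section{Conclusion}\label{S7}

We determined how much additional premium protects shareholders against a tipping point that adds an independent peril with given expected cost. For premium-funded dividends, compared date by date, the threshold is $\eps+\sqrt{2p\eps}$. For the optimal discounted value, this expression is correct up to an error of at most $\eps$, and it is asymptotically exact for small and for large tipping points. In particular, no surcharge proportional to the additional expected loss gives a guarantee for all sizes of that loss. The exact value of $\pi^*$ and the boundary case $\pi=\pi_0$ of Theorem \ref{T1} remain open. It would also be interesting to price tipping points that change the sizes of the existing claims, where the additional losses are no longer independent of the old ones.

\appendix
\section{Appendices}

\subsection{Proofs of Section \ref{S3}}

\textit{Proof of Proposition \ref{PGamma}:} Let $G$ be uniform on $(0,D)$ and independent of the peril. For $g\in(0,D)$ and $\lambda\ge\ul$, define $\zeta_0=0$ and
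\begin{align*}
b_n(g,\lambda)&=\min\big\{z:\ D\,\PP_\lambda\big(A_h+\zeta_n(G,\lambda_h)\le z\big)\ge g\big\},\\
\zeta_{n+1}(g,\lambda)&=\big(b_n(g,\lambda)-h\,k(g)\big)^+ .
\end{align*}
One may read $\zeta_n(g,\lambda)$ as capital that suffices to keep the promise $g$ for $n$ periods. Perils with different initial intensities can be coupled so that $A_h$ and $\lambda_h$ are non-decreasing in $\lambda_0$. Also, $k$ is continuous and non-increasing. By induction, $b_n$ and $\zeta_n$ are finite, non-negative, non-decreasing in $g$, $\lambda$ and $n$, and left-continuous in $g$. In particular they are Borel functions.

Let $\varpi$ be the stationary law of the intensity, i.e.\ the law of $\ul+\sum_kY_ke^{-dT_k}$. Its mean is $\lav$, so $\int\E_\lambda(A_h)\,\varpi(d\lambda)=\eps h$. Put
\[
a_n=\int\!\!\int_0^D\zeta_n(g,\lambda)\,dg\,\varpi(d\lambda).
\]
Since $b_n(\cdot,\lambda)$ is a rescaled quantile function,
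\[
\int_0^Db_n(g,\lambda)\,dg=D\,\E_\lambda(A_h)+\E_\lambda\int_0^D\zeta_n(g,\lambda_h)\,dg .
\]
By stationarity,
\begin{equation}\label{mass}
\int\!\!\int_0^Db_n(g,\lambda)\,dg\,\varpi(d\lambda)=\eps Dh+a_n .
\end{equation}
As $\zeta_{n+1}\le b_n$, all $a_n$ are finite.

Suppose that $\zeta_{n+1}(r,\ul)>0$ for some $n$. By monotonicity, $\zeta_{n+1}=b_n-hk$ for all $g\ge r$ and all $\lambda$. Then \eqref{mass} and \eqref{r} give
\[
a_{n+1}\le a_n+h\Big(\eps D-\int_r^Dk(g)\,dg\Big)<a_n,
\]
which contradicts $\zeta_{n+1}\ge\zeta_n$. So $\zeta:=\sup_n\zeta_n$, which takes values in $[0,\infty]$, satisfies $\zeta(r,\ul)=0$.

Define
\[
\Gamma_n(z,\lambda)=D\,\PP(\zeta_n(G,\lambda)\le z),\qquad\Gamma(z,\lambda)=D\,\PP(\zeta(G,\lambda)\le z).
\]
Then $\Gamma_n\downarrow\Gamma$. The function $\Gamma$ is right-continuous in $z$, vanishes for $z<0$, and satisfies $\Gamma(0,\ul)\ge r$. Inequality \eqref{sub} is trivial if $\Gamma(z,\lambda)=0$. Otherwise, let $0<g<\Gamma(z,\lambda)$. Then $\zeta(g,\lambda)\le z$, so $b_n(g,\lambda)\le z+hk(g)$ for all $n$. By the definition of $b_n$,
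\[
\E_\lambda\,\Gamma_n\big(z+hk(g)-A_h,\lambda_h\big)\ge g .
\]
Let $n\to\infty$ and then $g\uparrow\Gamma(z,\lambda)$. Since $k(g)$ decreases to $k(\Gamma(z,\lambda))$, right-continuity and bounded convergence yield \eqref{sub}.\hfill$\blacksquare$\\

\noindent\textit{Proof of Proposition \ref{PAcc}:} Let $\pi>\pi_0$. Since $r>p$ does not depend on $h$, we can choose $h$ so small that
\begin{equation}\label{h}
e^{-2(\ul+\beta)h}\,(p+\pi/2)\ge p,\qquad e^{-2(\ul+\beta)h}\,r-D\lav h\ge p .
\end{equation}
Let $\Gamma$ be the function of Proposition \ref{PGamma}. Define $K$ through its rate: $K_t'=\pi/2$ for $t<2h$, and for $n\ge2$,
\[
K_t'=(g_n-p)^+\quad\text{on }[nh,(n+1)h),\qquad g_n=\Gamma(Z_{nh}-\pi h,\lambda_{nh}).
\]
If a claim or a catastrophe occurs in $[0,2h]$, let $\theta$ be the time of the first such event. Otherwise let $\theta=\inf\{t:Z_t<0\}$, which is a claim time if it is finite. This defines an account.

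On $\{\theta>2h\}$ we have $Z_{2h}=\pi h$ and $\lambda_{2h}=\ul$, so $\E(g_2;\theta>2h)\ge e^{-2(\ul+\beta)h}r$. If $nh<\theta\le(n+1)h$ with $n\ge2$, then $Z_{(n+1)h}\le Z_\theta+\pi h<\pi h$, and hence $g_{n+1}=0$. By the Markov property and \eqref{sub},
\[
\E\big(g_{n+1};\theta>(n+1)h\big)=\E(g_{n+1};\theta>nh)\ge\E(g_n;\theta>nh).
\]
Since $\E(\lambda_t)\le\lav$, an interval of length $h$ contains a claim with probability at most $\lav h$. For $t\in[nh,(n+1)h)$ with $n\ge2$, we thus obtain from \eqref{h}
\[
\E(p+K_t';\theta>t)\ge\E(g_n;\theta>t)\ge\E(g_n;\theta>nh)-D\lav h\ge p .
\]
For $t<2h$, the left-hand side is at least $p$ by the first inequality in \eqref{h}. Integration in $t$ gives \eqref{C1}.

A deficit can only arise at a claim time $\tau_j\le\theta$ with $U_j>Z_{\tau_j^-}\ge0$, and this happens for at most one $j$. Since $U_j$ is independent of $Z_{\tau_j^-}$ and of the event $\{\tau_j\le\theta\}$,
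\[
\E(\Delta;\theta<\infty)=\sum_j\E\big((U_j-Z_{\tau_j^-})^+;\tau_j\le\theta\big)\le M_U\sum_j\PP\big(U_j>Z_{\tau_j^-},\,\tau_j\le\theta\big)\le M_U .
\]

Now let $\pi>\pi_0+\eps$, and let $(K,\theta)$ be the account just constructed for the surcharge $\pi-\eps$. Then $(K_t+\eps t,\theta)$ is an account for $\pi$ with the same balance. Because $\lambda_0=\ul$,
\begin{equation}\label{Lambda}
\Lambda_t:=\int_0^t\lambda_s\,ds\le\ul\,t+\sum_{T_k\le t}\frac{Y_k}{d}.
\end{equation}
The right-hand side is a L\'evy process with mean $\lav t$. Using $\Delta\le A_\theta$ and optional stopping,
\[
\E(\Delta;\theta\le t)\le\E(A_{t\wedge\theta})=\mu\,\E(\Lambda_{t\wedge\theta})\le\eps\,\E(t\wedge\theta).
\]
So the new account satisfies \eqref{C2}.\hfill$\blacksquare$\\

\noindent\textit{Proof of Proposition \ref{PLarge}:} Put $\ell(z)=\E\min(U,z)$. Until it becomes negative, let $R$ solve
\[
R_t=\int_0^t\big(\gamma\mu+\ell(R_s)\big)\lambda_s\,ds-A_t .
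\]
Given the intensity, $R$ is a time change of a compound Poisson risk process with unit claim intensity and surplus-dependent premium rate $\gamma\mu+\ell(z)$. Let $\phi(z)$ be the survival probability of the latter process. For large $z$ its premium rate exceeds $(1+\gamma/2)\mu$, so $\phi(\infty)=1$ and $\phi(0)>0$. The function $\phi$ is non-decreasing and locally Lipschitz, and it satisfies the usual equation (cf.\ \cite[Ch.\ VIII]{AA})
\[
\big(\gamma\mu+\ell(z)\big)\phi'(z)=\phi(z)-\E\big(\phi(z-U);U\le z\big)\quad\text{a.e.}
\]
Integrating,
\[
J(z):=\int_0^z\big(\gamma\mu+\ell(u)\big)\phi'(u)\,du=\int_0^z\phi(z-u)\,\PP(U>u)\,du\le\ell(z)\phi(z).
\]
Hence $(J/\phi)'=(\gamma\mu+\ell-J/\phi)\,\phi'/\phi\ge\gamma\mu\,\phi'/\phi$. It follows that $\gamma\mu\log(\phi(z)/\phi(0))\le J(z)/\phi(z)\le\mu$, and so $\phi(0)\ge e^{-1/\gamma}$.

Let
\[
\theta=\inf\{t:\ R_t<0\ \text{ or }\ \Lambda_t>(1+\gamma)\lav t\}.
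\]
A Cram\'er--Lundberg process with loading $\gamma$ and no initial capital survives with probability $\gamma/(1+\gamma)$. Applying this to the sum in \eqref{Lambda}, we see that $\Lambda_t\le(1+\gamma)\lav t$ for all $t$ with at least that probability. Therefore
\[
\PP(\theta=\infty)\ge s_\gamma:=\frac{\gamma}{1+\gamma}\,e^{-1/\gamma}.
\]
Define
\[
K_t=\frac{p\,t}{s_\gamma}+\int_0^{t\wedge\theta}\big(\mu-\ell(R_s)\big)\lambda_s\,ds .
\]
For $t\le\theta$, condition \eqref{large} and the continuity of $\Lambda$ give $Z_t-R_t\ge(1+\gamma)^2\eps t-(1+\gamma)\mu\Lambda_t\ge0$. So $(K,\theta)$ is an account, and $\Delta\le\max(-R_\theta,0)$. Since $\E\big((U-z)^+\big)=\mu-\ell(z)$, the compensation formula yields
\[
\E(\Delta;\theta\le t)\le\E\int_0^{t\wedge\theta}\big(\mu-\ell(R_s)\big)\lambda_s\,ds .
\]
Together with $\E(t\wedge\theta)\ge s_\gamma t$, this proves \eqref{C2}.\hfill$\blacksquare$

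\subsection{Proofs of Section \ref{S4}}

\textit{Proof of Proposition \ref{PPareto}:} Put $D_1=c-\eps_1$. The assumption $(\pi-\eps_1)^2<2p\eps_1$ is equivalent to
\begin{equation}\label{contra}
cp-p^2/2>D_1^2/2 .
\end{equation}
Suppose that for every $\alpha\in(0,1)$ there is a strategy with $\E(L_t)\ge pt-1$ for $t\le e^{1/\alpha^2}$. Let $R$ be its controlled surplus and $\tau$ its ruin time. Suppressing $\alpha$, write
\[
\sigma(t)=\PP(\tau>t),\qquad\Sigma(t)=\int_0^t\sigma(u)\,du,\qquad m(t)=\E(R_t;\tau>t).
\]
At surplus $z$, ruin occurs at rate $\alpha\eps_1(1+z)^{-1-\alpha}$, and the expected deficit accrues at rate $\eps_1(1+z)^{-\alpha}$. The compensation formula therefore gives
\begin{align}
1-\sigma(t)&=\alpha\eps_1\,\E\int_0^{t\wedge\tau}(1+R_u)^{-1-\alpha}\,du,\label{e1}\\
m(t)+\E(L_t)&=1+D_1\Sigma(t)+\eps_1\,\E\int_0^{t\wedge\tau}(1+R_u)^{-\alpha}\,du.\label{e2}
\end{align}
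For $z\ge0$ and $v>0$ we have $(1+z)^{-\alpha}\le v^{-\alpha}+v(1+z)^{-1-\alpha}$. Insert this into \eqref{e2} with $v=\alpha^2t$ and use \eqref{e1}. For $t\le e^{1/\alpha^2}$ we get
\begin{equation}\label{e3}
0\le\frac{m(t)}t\le\big(D_1+\eps_1\alpha^{-2\alpha}t^{-\alpha}\big)\frac{\Sigma(t)}t-p+\alpha+\frac2t .
\end{equation}

We pass to the logarithmic time scale $t=e^{s/\alpha}$, $s>0$, and put $f_\alpha(s)=\sigma(e^{s/\alpha})$ and $\kappa(s)=\eps_1e^{-s}$. By Helly's theorem, $f_\alpha$ converges pointwise along some sequence $\alpha\to0$ to a non-increasing function $f\le1$. All limits below are taken along this sequence. For $0<s'<s$,
\[
f_\alpha(s)\le\Sigma(t)/t\le f_\alpha(s')+e^{-(s-s')/\alpha}.
\]
So $\Sigma(t)/t\to f(s)$ at each continuity point $s$ of $f$, and there \eqref{e3} gives
\begin{equation}\label{e4}
0\le\limsup\frac{m(t)}t\le\big(D_1+\kappa(s)\big)f(s)-p .
\end{equation}
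Letting $s\to\infty$ and using monotonicity, we find $f\ge p/D_1$. Thus $g:=p/f$ is non-decreasing with values in $[p,D_1]$.

By \eqref{e1} and Jensen's inequality, for a.e.\ $s$,
\[
-f_\alpha'(s)=\eps_1t\,\E\big((1+R_t)^{-1-\alpha};\tau>t\big)\ge\kappa(s)f_\alpha(s)\Big(\frac1t+\frac{m(t)}{t\,f_\alpha(s)}\Big)^{-1-\alpha}.
\]
Fatou's lemma and \eqref{e4} show that
\[
f(s_1)-f(s_2)\ge\int_{s_1}^{s_2}\frac{\kappa f}{D_1+\kappa-g}\,ds\qquad(0<s_1<s_2).
\]
Consequently $(D_1+\kappa-g)\,g'\ge\kappa g$ almost everywhere.

Now consider $\Psi=(D_1+\kappa)g-g^2/2$. The function $\Psi(s)+\int_0^s\kappa g\,du$ is the sum of $D_1g-g^2/2$ and $\kappa g+\int_0^s\kappa g\,du$. The first summand is non-decreasing because $g\le D_1$, and the second because its differential is $\kappa\,dg$. The sum has derivative $(D_1+\kappa-g)g'\ge\kappa g$ a.e. The increments of a non-decreasing function dominate the integral of its derivative, so $\Psi$ itself is non-decreasing. As $p\le g(0^+)<c$, we conclude that
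\[
cp-p^2/2\le\Psi(0^+)\le\Psi(\infty)\le D_1^2/2,
\]
contradicting \eqref{contra}.\hfill$\blacksquare$\\

\noindent\textit{Proof of Proposition \ref{PEq}:} Let $\bar\nu(u)=(ce^{-u}-q)^+$ and $b=\log(c/q)$. The cost rate is $\int_0^b\bar\nu(u)\,du=c-q-qb$. Put $W(z)=1+z$ for $z\ge0$ and $W(z)=0$ for $z<0$. The discounted generator of the uncontrolled surplus, applied to $W$ at $z\ge0$, equals
\[
c-q(1+z)-\bar\nu(z)-\int_0^z\bar\nu(u)\,du=-q(z-b)^+\le0 .
\]
Since also $W'=1$, the process $e^{-qt}W(X_t-L_t)+\int_{0^-}^te^{-qs}dL_s$, stopped at ruin, is a supermartingale with initial value $z+1$. The claim follows from $W\ge0$.\hfill$\blacksquare$

\subsection{Proofs of Section \ref{S5}}

\textit{Proof of Lemma \ref{LTransfer}:} Let $L$ be admissible for $X$ with ruin time $\tau$, let $(K,\theta)$ be an account, and put $\rho=\omega+\theta$. Define
\[
\widetilde L_t=L_t+K_{(t-\omega)^+}\qquad\text{for }t<\rho\wedge\tau .
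\]
If $\rho<\tau$, pay out whatever surplus is left at time $\rho$, so that $\widetilde L_\rho=\max(\widetilde L_{\rho^-},\widetilde X_\rho)$. No other dividends are paid. For $t<\rho\wedge\tau$ we have $\widetilde X_t-\widetilde L_t=X_t-L_t+Z_{(t-\omega)^+}\ge0$, so $\widetilde L$ is admissible.

Fix $t$, put $s=(t-\omega)^+$, and work on the event $\{t<\tau\}$. If $\theta>s$, then $\widetilde L_t=L_t+K_s$. If $\theta\le s$, then $\widetilde L_t\ge\widetilde X_\rho\ge X_\rho+K_\theta-\Delta$, while $L_t\le X_t\le X_\rho+p(s-\theta)$. In both cases,
\begin{equation}\label{path}
\widetilde L_t-L_t\ge K_{s\wedge\theta}-p(s-\theta)^+-\Delta\,I_{\{\theta\le s\}}.
\end{equation}
If $L$ is premium-funded, the last term can be omitted. Indeed, for $\theta\le s$ we then have $\widetilde L_t\ge L_{\rho^-}+K_\theta$ and $L_t\le L_{\rho^-}+p(s-\theta)$.

The variables $s$, $\tau$ and $L_t$ are $\mathcal G_\infty$-measurable, and the account is independent of $\mathcal G_\infty$. Under \eqref{C2}, inequality \eqref{path} therefore gives $\E(\widetilde L_t\mid\mathcal G_\infty)\ge L_t$ on $\{t<\tau\}$. On $\{t\ge\tau\}$ the same inequality follows by letting rational times increase to $\tau$, because $\widetilde L$ is non-decreasing and $L_t=L_{\tau^-}$. Taking expectations proves the first assertion. The other two follow in the same way from \eqref{C1}.\hfill$\blacksquare$\\

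The next lemma places the examples of Section \ref{S4} inside the model with a tipping point.

\begin{lemma}\label{LEmbed}
Let $c=p+\pi$ and $\eps_0,T,\delta>0$. Let $C$ be a compound Poisson process with cost rate $\eps_1\in(0,\eps)$, and let $\omega$ be finite with $\PP(\omega>\delta)\le\delta$. There is a standard scenario with this tipping time, with $x=0$ and with the claim size distribution of $C$, such that:

(i) $S$ has cost rate $\eps_0$, and some premium-funded strategy $L$ satisfies $\E(L_t)\ge(1-\delta)pt$ for $t\le T$.

(ii) For every admissible $\widetilde L$ there is an admissible strategy $L'$ for $2c\delta+ct-C_t$, possibly randomized, with $\E(\widetilde L_t)\le\E(L'_t)+2\delta ct$ for $t\le T$.
\end{lemma}

\noindent\textit{Proof:} Let $\mu$ be the mean claim size, and choose $d$ with $\eps(1-e^{-d\delta})>\eps_1$. Let $S$ start at its baseline. Take its baseline and its catastrophe rate positive, with sum at most $\delta/T$ and with the baseline below $\eps_0/\mu$. Then choose its shot size so that the cost rate is $\eps_0$. We have $\PP(S_T>0)\le\delta$, so paying at rate $p$ until the first claim gives (i).

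Let $A$ have baseline zero, shots of constant size $v$ and catastrophe rate $\eps d/(\mu v)$. As $v\to0$, the law of large numbers for the Poisson process shows that its intensity $\lambda_t$ converges in probability to $(\eps/\mu)(1-e^{-dt})$, uniformly on bounded intervals. For small $v$, the event
\[
B=\{\omega\le\delta\ \text{ and }\ \lambda_t\ge\eps_1/\mu\text{ for all }t\in[\delta,\delta+T]\}
\]
therefore has probability at least $1-2\delta$.

Condition on $\mathcal G_\infty$ and on the whole path of $\lambda$. On $B$, the claims of $A$ in $(\delta,\delta+T]$ can be realized as the superposition of a copy of $C$ and an independent stream. Regard this stream, the claims up to time $\delta$ and the conditioning variables as randomization, which is independent of $C$. On $B$ we have
\[
\widetilde L_{\omega+\delta}\le2c\delta\qquad\text{and}\qquad\widetilde X_{\omega+\delta+t}\le2c\delta+ct-C_t\quad(t\le T).
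\]
Hence $L'_t=I_B\,\widetilde L_{\omega+\delta+(t\wedge T)}$ is admissible for $2c\delta+ct-C_t$. For $t\le T$ we have $\widetilde L_t\le L'_t$ on $B$, and $\widetilde L_t\le ct$ always. This proves (ii).\hfill$\blacksquare$\\

The condition on $\omega$ is no restriction. Multiplying all times and all monetary amounts by the same constant, and dividing $q$ by it, preserves standard scenarios, the rates $p,\pi,\eps_0,\eps$ and all comparisons. So we may construct a counterexample for $\omega/n$ with large $n$ and rescale it to obtain any prescribed law of a finite tipping time.\\

\noindent\textit{Proof of Theorem \ref{T1}:} Part (a) follows from Proposition \ref{PAcc}, Lemma \ref{LTransfer} and \eqref{parts}.

For (b), we may assume $\eps<\pi<\pi_0$, since raising $\pi$ preserves admissibility. Choose $\eps_1<\eps$ with $\pi<\eps_1+\sqrt{2p\eps_1}$, and take $C$ and $T\ge1$ from Proposition \ref{PPareto}. Apply Lemma \ref{LEmbed} with $3\delta cT\le1$. If the strategy in (i) could be matched, then (ii) would give a strategy $L'$ for the initial surplus $2c\delta\le1$ with
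\[
\E(L'_t)\ge(1-\delta)pt-2\delta ct\ge pt-1\qquad(t\le T).
\]
This contradicts Proposition \ref{PPareto}.\hfill$\blacksquare$\\

\noindent\textit{Proof of Theorem \ref{T2}:} Part (a) follows from Propositions \ref{PAcc} and \ref{PLarge} and Lemma \ref{LTransfer}.

For (b), put $c=p+\pi$. By assumption we can choose $q<p$ so close to $p$ that $\eps_1=c-q-q\log(c/q)<\eps$. Apply Lemma \ref{LEmbed} to the process $C$ of Proposition \ref{PEq}. By \eqref{parts},
\[
\VT\le1+2c\delta+\frac{2c\delta}q+\int_T^\infty qe^{-qt}ct\,dt,\qquad\VN\ge(1-\delta)\int_0^Tqe^{-qt}pt\,dt .
\]
As $\delta\to0$ and $T\to\infty$, these bounds tend to $1$ and to $p/q>1$, respectively.

The upper bound in (c) follows from (a) and \eqref{parts}. By (b), $\pi^*$ is at least the positive root $\pi_-$ of $\pi-p\log(1+\pi/p)=\eps$. The estimate $\pi_-\ge\pi_0-\eps/3$ is a known bound for the Lambert function \cite{Ch}. Indeed, with $s=\sqrt{2\eps/p}$ it is equivalent to $\log(1+s+s^2/3)\ge s-s^2/6$, which follows by differentiation from $(1-s/3)(1+s+s^2/3)=1+2s/3-s^3/9$.

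The two bounds give $\pi^*/\pi_0\to1$ as $\eps/p\to0$. As $\eps/p\to\infty$, we have $\pi_0/\eps\to1$ and $\pi^*\ge\pi_->\eps$, while (a) gives $\limsup\pi^*/\eps\le(1+\gamma)^2$ for every $\gamma>0$.\hfill$\blacksquare$\\

\noindent\textit{Proof of Corollary \ref{Cor}:} The difference $\pi-\pi_0$ has the sign of $\eta^2y-2(1+\eta)$, so (a) follows from Theorem \ref{T1}. For (b), fix $\gamma>0$ with $(1+\gamma)^2<1+\eta$. Then \eqref{large} holds for
\[
y\ge y_0(\eta):=\frac{(1+\eta)(1+1/\gamma)\,e^{1/\gamma}}{1+\eta-(1+\gamma)^2}.
\]
Finally, the condition of Theorem \ref{T2}(b) reads $(1+\eta)\log(1+y)>\eta y$. By Lemma \ref{LEmbed}(i), the counterexamples have the required cost rate $\eps_0$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AAM17} Albrecher, H., Azcue, P. and Muler, N. (2017). Optimal dividend strategies for two collaborating insurance companies. \textit{Advances in Applied Probability} \textbf{49}(2), 515--548.

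\bibitem{AAM24} Albrecher, H., Azcue, P. and Muler, N. (2024). Optimal dividend strategies for a catastrophe insurer. \textit{Frontiers of Mathematical Finance} \textbf{3}(2), 304--344.

\bibitem{AAM25} Albrecher, H., Azcue, P. and Muler, N. (2025). Optimal dividends for a NatCat insurer in the presence of a climate tipping point. arXiv:2504.19151.

\bibitem{AA} Asmussen, S. and Albrecher, H. (2010). \textit{Ruin Probabilities}, 2nd edition. World Scientific.

\bibitem{AM21} Azcue, P. and Muler, N. (2021). A multidimensional problem of optimal dividends with irreversible switching: a convergent numerical scheme. \textit{Applied Mathematics and Optimization} \textbf{83}, 1613--1649.

\bibitem{BT} Bossy, M. and Talay, D. (1996). Convergence rate for the approximation of the limit law of weakly interacting particles: application to the Burgers equation. \textit{Annals of Applied Probability} \textbf{6}(3), 818--861.

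\bibitem{BET} Bouchard, B., Elie, R. and Touzi, N. (2009). Stochastic target problems with controlled loss. \textit{SIAM Journal on Control and Optimization} \textbf{48}(5), 3123--3150.

\bibitem{Car} Carrasco, V., Farinha Luz, V., Kos, N., Messner, M., Monteiro, P. and Moreira, H. (2018). Optimal selling mechanisms under moment conditions. \textit{Journal of Economic Theory} \textbf{177}, 245--279.

\bibitem{Ch} Chatzigeorgiou, I. (2013). Bounds on the Lambert function and their application to the outage analysis of user cooperation. \textit{IEEE Communications Letters} \textbf{17}(8), 1505--1508.

\bibitem{DJ} Dassios, A. and Jang, J.W. (2003). Pricing of catastrophe reinsurance and derivatives using the Cox process with shot noise intensity. \textit{Finance and Stochastics} \textbf{7}, 73--95.

\bibitem{deF} De Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. \textit{Transactions of the 15th International Congress of Actuaries} \textbf{2}, 433--443.

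\bibitem{GS} Gerber, H.U. and Shiu, E.S.W. (2006). On the merger of two companies. \textit{North American Actuarial Journal} \textbf{10}(3), 60--67.

\bibitem{Lenton} Lenton, T.M., Rockstr\"om, J., Gaffney, O., Rahmstorf, S., Richardson, K., Steffen, W. and Schellnhuber, H.J. (2019). Climate tipping points -- too risky to bet against. \textit{Nature} \textbf{575}, 592--595.

\bibitem{Loynes} Loynes, R.M. (1962). The stability of a queue with non-independent inter-arrival and service times. \textit{Proceedings of the Cambridge Philosophical Society} \textbf{58}, 497--520.

\end{thebibliography}
\end{document}
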